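# Flat Minima versus Flat Saddles in Memoryless Lie Bracket Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order Lie brackets give extremum seeking systems an exponential decay rate at flat minima of even order $m$. In one variable, the same design is repelled from maxima of that order. This paper asks how long the brackets must be to tell minima from saddles in $n$ variables. We consider smooth memoryless schemes with a time-invariant Lie bracket system, and critical points whose leading Taylor form has degree $m$. Local practical exponential stability is required when this form lies between $1/\kappa$ and $1$ on the unit sphere, and is forbidden when it takes a negative value. For fixed $n\ge2$ and even $m\ge4$, the least bracket length is $\Theta(\log\kappa)$. In particular, every such scheme that converges exponentially for all positive definite leading forms is also attracted to a saddle. If convergence is required only for convex leading forms, the length is still $\Omega(\sqrt{\log\kappa})$, and this is sharp for $n=2$.

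## I. Introduction

We study extremum seeking (ES) systems of the control-affine form

$$\dot x=\sum_{k=1}^{n_u}g_k(J(x))\,u_k^\varepsilon(t),\qquad x\in\mathbb R^n. \tag{1}$$

Here $J$ is a cost known only through measurements, the maps $g_k:\mathbb R\to\mathbb R^n$ are smooth, and the $u_k^\varepsilon$ are dithers. For suitable dithers, the trajectories of (1) converge as $\varepsilon\to0$ to those of a Lie bracket system (LBS)

$$\dot{\bar x}=F_J(\bar x):=\sum_{|I|\le N}\beta_I\,g_I(\bar x), \tag{2}$$

where $g_I$ is an iterated bracket of length $|I|$ of the fields $g_k\circ J$.

Brackets of length two produce gradient flows [1], [2], and longer ones give access to higher derivatives [3], [4]. Grushkovskaya and Eisa [5] realized the flow $\dot{\bar x}=-J^{(m-1)}(\bar x)$ with a bracket of length $m$. This gives practical exponential stability for scalar costs with $J-J^*\sim|x-x^*|^m$. Their multivariable extension [6] uses the field $-(\partial_i^{m-1}J)_{i=1}^n$, which is combined with the gradient in [7]. A discrete-time method based on $-\nabla\Delta^{m/2-1}J$ appears in [8]. These multivariable results assume, in addition to the growth of $J$, that the chosen field points toward the minimizer.

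**Motivation & contributions.** A gradient flow can be asymptotically stable only at a local minimum. The scalar flow of [5] keeps this property among critical points of order $m$. The multivariable flows above lose it: all of them are exponentially stable at the saddle of $x_1^4-3x_1^2x_2^2+x_2^4$, a cost with no local minimum (Section IV). This does not contradict [6]–[8], where a minimum is assumed. It does raise a question that, to our knowledge, has not been considered: *can a Lie bracket scheme converge exponentially to flat minima without being attracted to flat saddles, and how long must its brackets be?*

The answer depends on the ratio $\kappa=\alpha_2/\alpha_1$ in the growth condition of [5],

$$\alpha_1\|x-x^*\|^m\le J(x)-J^*\le\alpha_2\|x-x^*\|^m. \tag{3}$$

For schemes (1)–(2), local stability, and critical points of known even order $m$, we obtain the following least lengths as $\kappa\to\infty$ with $n,m$ fixed.

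| Setting | Least bracket length |
|---|---|
| $n=1$ or $m=2$ | $m$ |
| $n\ge2$, $m\ge4$ | $\Theta(\log\kappa)$ |
| Convex leading forms, $n=2$, $m\ge4$ | $\Theta(\sqrt{\log\kappa})$ |
| Convex leading forms, $n\ge3$, $m\ge4$ | $\Omega(\sqrt{\log\kappa})$ and $O(\log\kappa)$ |
| Convex leading forms, $n\ge3$, $m$ a sufficiently large multiple of 4 | $\Theta(\log\kappa)$ |

The lower bounds hold for any number of inputs and any dither shapes. The design of logarithmic length converges locally for every smooth cost satisfying (3), without the extra sign conditions of [6]–[8].

The proofs build on ideas from outside control theory. Nie [9] showed that cones of nonnegative forms of higher degree have no log-polynomial barrier. The fan criterion of real algebraic geometry [10] obstructs exact descriptions of sets by simultaneous polynomial inequalities, and Lemma 4 below is a quantitative analogue of it. For the intersection of two majority functions, a single sign-representing polynomial of logarithmic degree was constructed in [12] from Newman's approximation [11], and that degree was proved optimal in [13]. Our upper bounds adapt this construction. Our lower bounds must handle several inequalities at once, and we derive them from the Passare–Rullgård bound on the area of amoebas [14].

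## II. Preliminaries

### A. Notations

Throughout, $m\ge2$ is even and costs are $C^\infty$. The vectors $e_i$ form the standard basis, and $[f,g]=Dg\,f-Df\,g$. In estimates involving $\kappa$, implied constants depend only on $n$ and $m$.

Let $\mathcal H$ be the space of real forms of degree $m$ in $n$ variables. For $1\le\kappa\le\infty$, put

$$\mathcal K_\kappa=\{P\in\mathcal H:\ \kappa^{-1}\|x\|^m\le P(x)\le\|x\|^m\ \text{for all }x\},$$

and let $\mathcal C_\kappa$ be the set of convex forms in $\mathcal K_\kappa$. We write $H_J(x)\in\mathcal H$ for the degree $m$ part of the Taylor expansion of $J$ at $x$. The *weight* of a monomial $J^r\partial^{\alpha_1}J\cdots\partial^{\alpha_p}J$ is $|\alpha_1|+\dots+|\alpha_p|$.

### B. Lie bracket approximations

**Definition 1.** A *scheme of length $N$* consists of smooth maps $g_k$, constants $\beta_I$ with $|I|\le N$, and locally bounded measurable dithers $u_k^\varepsilon$. None of these depends on $J$, and only the dithers depend on $\varepsilon$. We require the following for every $J$, every $T>0$, and every compact set $D$ from which the solutions of (2) exist on $[0,T]$. The solutions of (1) with $x(t_0)=\bar x(0)\in D$ exist on $[t_0,t_0+T]$ for small $\varepsilon$, and $x(t_0+t)\to\bar x(t)$ as $\varepsilon\to0$, uniformly in $t_0\ge0$, $t\in[0,T]$ and $\bar x(0)\in D$.

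A point $x^*$ is locally *practically exponentially stable* (PES) if there are $\delta,C,\lambda>0$ such that, for each $\rho>0$ and all sufficiently small $\varepsilon$,

$$\|x(t)-x^*\|\le C\|x(t_0)-x^*\|e^{-\lambda(t-t_0)}+\rho$$

whenever $\|x(t_0)-x^*\|\le\delta$ and $t\ge t_0\ge0$. The next lemma is the usual transfer argument [1], [15].

**Lemma 1.** *A point $x^*$ is PES for a scheme if and only if $F_J(x^*)=0$ and $DF_J(x^*)$ is Hurwitz.*

*Proof.* The latter condition is equivalent to exponential stability of $x^*$ for (2) [16, Cor. 4.3]. This follows from PES by letting $\varepsilon\to0$ and then $\rho\to0$.

Conversely, suppose that $\|\bar x(t)-x^*\|\le C\|\bar x(0)-x^*\|e^{-2\lambda t}$ for $\|\bar x(0)-x^*\|\le\delta$. Choose $T$ with $Ce^{-2\lambda T}\le e^{-\lambda T}\le1/2$. For small $\varepsilon$, the approximation error on intervals of length $T$ is below any prescribed $\eta\le\delta/2$. The distances $r_j=\|x(t_0+jT)-x^*\|$ then satisfy $r_{j+1}\le e^{-\lambda T}r_j+\eta\le\delta$. Hence $\|x(t)-x^*\|\le Cr_0e^{-\lambda(t-t_0)}+(2C+1)\eta$. ∎

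We also need to know which fields $F_J$ can occur. The construction of dithers below is classical in spirit [17].

**Lemma 2.**

*(a) Fix a scheme of length $N$ and a smooth function $R=O(\|x\|^{m+1})$. For $J=P+R$, the entries of $F_J(0)$ and $DF_J(0)$ are polynomials in $P\in\mathcal H$ of degree at most $N/m$.*

*(b) Every field whose components are linear combinations of monomials of weight at most $N-1$ is the LBS of a scheme of length $N$.*

*Proof.* (a) By induction, the components of a bracket of length $\ell$ are sums of monomials of weight $\ell-1$, multiplied by smooth functions of $J$. Thus $F_J$ and $DF_J$ involve weights at most $N$. At $0$, only derivatives of order exactly $m$ depend on $P$, and they do so linearly. A monomial has at most $N/m$ such factors.

(b) Let $\mathcal L_\ell$ be the span of the brackets of length $\ell$ of the fields $J^re_i$, $r\ge0$. The Jacobi identity gives $[\mathcal L_a,\mathcal L_b]\subset\mathcal L_{a+b}$. We show by induction that $Me_i\in\mathcal L_{w+1}$ for every monomial $M$ of weight $w$. The case $w=0$ is trivial, and the case $w=1$ follows from $[e_j,J^{r+1}e_i]=(r+1)J^r\partial_jJ\,e_i$.

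Let $w\ge2$, and let $M_1,M_2$ be monomials whose weights add up to $w-1$. Then

$$M_2\,\partial_jM_1\,e_i+M_2\,\partial_iM_1\,e_j=[e_j,M_1M_2e_i]-[M_1e_j,M_2e_i]\in\mathcal L_{w+1}.$$

Take $M_1$ to be a single factor $\partial^\alpha J$, $|\alpha|\ge0$. The identity says that, modulo $\mathcal L_{w+1}$, exchanging the direction index of $Me_i$ with a differentiation index changes the sign. An exchange of two differentiation indices is a product of three such exchanges, so it also changes the sign.

Since $w\ge2$, the monomial $M$ has a factor of order at least two, or two factors of order one. In either case some exchange of two differentiation indices leaves $M$ unchanged. Therefore $2Me_i\in\mathcal L_{w+1}$.

The given field is thus $\Lambda_1+\dots+\Lambda_N$, where $\Lambda_\ell$ is a homogeneous Lie polynomial of degree $\ell$ in finitely many fields $J^re_i$. By Chow's theorem for free nilpotent groups [18, Thm. 7.28], there is a piecewise constant input $v_\ell$ on $[0,1]$ whose iterated integrals of orders below $\ell$ vanish, while those of order $\ell$ are the coefficients of $\Lambda_\ell$.

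Divide $[0,\varepsilon]$ into $N$ equal parts. Apply $N\varepsilon^{1/\ell-1}v_\ell(Nt/\varepsilon-\ell+1)$ on the $\ell$-th part, and repeat periodically. By the Chen–Fliess expansion, the $\ell$-th part displaces the state by $\varepsilon\Lambda_\ell+O(\varepsilon^{1+1/\ell})$. Hence, uniformly on compact sets,

$$x(\varepsilon)=x(0)+\varepsilon F_J(x(0))+O(\varepsilon^{1+1/N}),$$

and the state varies by $O(\varepsilon^{1/N})$ within a period. The discrete Gronwall inequality gives the convergence required in Definition 1. ∎

### C. Main idea

**Assumption 1.** There are $x^*\in\mathbb R^n$, $J^*\in\mathbb R$ and a nonzero *leading form* $P\in\mathcal H$ such that

$$J(x)=J^*+P(x-x^*)+O(\|x-x^*\|^{m+1})\quad\text{as }x\to x^*.$$

After the measurement is divided by $\alpha_2$, condition (3) implies Assumption 1 with $P\in\mathcal K_\kappa$. If instead $P$ takes a negative value, then $x^*$ is not a local minimum.

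**Definition 2.** Let $\mathcal K$ be a set of positive definite forms in $\mathcal H$. A scheme is *selective on $\mathcal K$* if, for every $J$ satisfying Assumption 1,

- (S1) $x^*$ is PES when $P\in\mathcal K$;
- (S2) $x^*$ is not PES when $P$ takes a negative value.

The least length of such a scheme is denoted by $N(\mathcal K)$.

If $n=1$ or $m=2$, then $N(\mathcal K_\kappa)=m$ for all finite $\kappa$. Indeed, $-J^{(m-1)}$ and $-\nabla J$, respectively, are selective. For $N<m$, Lemmas 1 and 2(a) show that stability does not depend on $P$.

In general, the Routh–Hurwitz criterion lets a scheme test $n$ polynomial inequalities in $P$. We will construct two-parameter families of forms with minima in three quadrants and saddles in the fourth. At most scales, a polynomial of low degree has the signs of a monomial at the four points $(\pm z_1,\pm z_2)$. A monomial that is positive in three quadrants is positive in the fourth. So stability of the three minima forces stability of the saddle.

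## III. Main results

### A. Sign patterns of stable critical points

For $s\in\mathbb R^k$ and $\sigma\in\{\pm1\}^k$, put

$$z(\sigma,s)=(\sigma_1e^{-s_1},\dots,\sigma_ke^{-s_k}),\qquad \omega_k=\pi^2k(k-1)2^{k-4}.$$

The *amoeba* of a nonzero bivariate polynomial is the image of its zero set in $(\mathbb C\setminus\{0\})^2$ under $z\mapsto(\log|z_1|,\log|z_2|)$. Passare and Rullgård [14] proved that its area is at most $\pi^2$ times the area of the Newton polygon. For degree at most $d$, it is therefore at most $\pi^2d^2/2=\omega_2d^2$.

**Lemma 3.** *Let $h\not\equiv0$ be a real polynomial of degree at most $d$ in $k\ge2$ variables. In any coordinate cube of side $L$, for all $s$ outside a set of volume at most $\omega_kd^2L^{k-2}$, the function $\sigma\mapsto\operatorname{sign}h(z(\sigma,s))$ has the form $\pm\sigma_1^{\nu_1}\cdots\sigma_k^{\nu_k}$ with $\nu\in\mathbb Z^k$.*

*Proof.* Let $k=2$, and let $-s$ lie outside the amoeba. The function $\theta\mapsto h(e^{-s_1+i\theta_1},e^{-s_2+i\theta_2})$ has no zeros, so it has a continuous argument $\varphi:\mathbb R^2\to\mathbb R$. By periodicity, there is $\nu\in\mathbb Z^2$ (the order vector of [19]) such that

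$$\varphi(\theta+2\pi p)=\varphi(\theta)+2\pi\,\nu\cdot p,\qquad p\in\mathbb Z^2.$$

Since $h$ is real, $\varphi(\theta)+\varphi(-\theta)$ takes values in $2\pi\mathbb Z$, so it is the constant $2\varphi(0)$. These two relations give $\varphi(\pi p)=\varphi(0)+\pi\,\nu\cdot p$, which is the claim.

For $k>2$, a function $\{\pm1\}^k\to\{\pm1\}$ has the stated form if its product over each two-dimensional face is $1$. Indeed, the effect of changing one sign is then independent of the other signs. There are $\binom k22^{k-2}$ such faces. For each of them, and for almost all values of the other $k-2$ coordinates of $s$, the restriction of $h$ is a nonzero bivariate polynomial. The case $k=2$ and Fubini's theorem complete the proof. ∎

**Lemma 4.** *Fix a scheme of length $N$, a smooth $R=O(\|x\|^{m+1})$, and a polynomial map $z\mapsto P_z$ from $\mathbb R^k$ to $\mathcal H$ of degree at most $d$, where $k\ge2$. Let $\Sigma(s)$ be the set of $\sigma$ for which $0$ is PES with the cost $P_{z(\sigma,s)}+R$. In any coordinate cube of side $L$, outside a set of volume at most*

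$$\omega_k\,n^5(dN/m)^2L^{k-2}, \tag{4}$$

*the set $\Sigma(s)$ is empty or has $2^j$ elements for some integer $j\ge k-n$.*

*Proof.* Let $\Delta_1,\dots,\Delta_n$ be the Hurwitz determinants of the characteristic polynomial of $DF_J(0)$, where $J=P_z+R$. By Lemma 1, the origin is PES exactly when $F_J(0)=0$ and all $\Delta_i>0$. The determinant $\Delta_i$ has degree $i(i+1)/2\le n^2$ in the matrix entries. By Lemma 2(a), its degree in $z$ is at most $n^2dN/m$.

If $F_J(0)$ is not identically zero in $z$, or some $\Delta_i$ is identically zero, then $\Sigma(s)$ is empty for almost all $s$. Otherwise, apply Lemma 3 to each $\Delta_i$. Outside a set of volume at most (4), $\Sigma(s)$ is defined by $n$ conditions of the form $\pm\sigma_1^{\nu_1}\cdots\sigma_k^{\nu_k}=1$. These are $n$ affine equations in $k$ unknowns over the field with two elements. ∎

### B. Short schemes are attracted to saddles

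**Theorem 1.** *Let $n\ge2$, $m\ge4$ and $72<\kappa<\infty$. Suppose that a scheme of length*

$$N\le\frac{m}{20\,n^{5/2}}\log\frac{\kappa}{72} \tag{5}$$

*satisfies (S1) on $\mathcal K_\kappa$. Then, for every smooth $R=O(\|x\|^{m+1})$, there is a form $P\in\mathcal H$ taking both signs such that the saddle $0$ of $P+R$ is PES.*

*Proof.* Write $x'=(x_3,\dots,x_n)$ and consider

$$P_z(x)=\|x\|^{m-4}\Big[(x_1^2+z_1x_2^2)^2+z_2z_1^2x_2^4+\|x'\|^4\Big].$$

Let $\delta=(9/\kappa)^{1/3}$ and $\delta\le|z_1|,|z_2|\le1/2$. In the coordinates $s$, this is a square of side $L=\frac13\log(\kappa/72)$.

Put $X=x_1^2$ and $Y=|z_1|x_2^2$. The first two terms in the square brackets sum to $E=(X\pm Y)^2+z_2Y^2$, with the sign of $z_1$. In all cases $E\le(x_1^2+x_2^2)^2$. Moreover:

- If $z_1>0$, then $E\ge X^2+Y^2/2$ for either sign of $z_2$.
- If $z_1<0<z_2$, then $E\ge\delta\big((X-Y)^2+Y^2\big)\ge\frac\delta3(X^2+Y^2)$.

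In these three quadrants,

$$\|x\|^4\ge E+\|x'\|^4\ge\frac{\delta^3}{3}\big(x_1^4+x_2^4+\|x'\|^4\big)\ge\frac{\delta^3}{9}\|x\|^4,$$

so $P_z\in\mathcal K_\kappa$. By (S1), $\Sigma(s)$ has at least three elements throughout the square.

Apply Lemma 4 with $k=2$ and $d=3$. By (5), the exceptional area is at most $\frac{81\pi^2}{800}L^2<L^2$. Hence $\Sigma(s)$ has four elements for some $s$, and the origin is PES for some $z$ with $z_1,z_2<0$. This $P_z$ is positive at $e_1$, and negative where $X=Y>0$ and $x'=0$. ∎

Letting $\kappa\to\infty$ and taking $R=\|x\|^{m+2}$ gives the following consequence.

**Corollary 1.** *Let $n\ge2$ and $m\ge4$. If a scheme of any length satisfies (S1) on all positive definite forms of degree $m$, then a saddle of some coercive polynomial cost is PES for it.*

### C. A selective design of logarithmic length

Given polynomials $f_1,\dots,f_n$ on $\mathcal H$, consider

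$$\dot{\bar x}_i=-f_i\big(H_J(\bar x)\big)\,\partial_iV(\bar x),\qquad V=\frac12\sum_{|\alpha|=m-1}(\partial^\alpha J)^2. \tag{6}$$

The function $V$ locates the critical point, and the gains $f_i$ decide whether it attracts.

**Lemma 5.** *If all $f_i$ have degree at most $d$, then (6) is the LBS of a scheme of length $m(d+2)$. Under Assumption 1, $x^*$ is PES if $P$ is positive definite and all $f_i(P)>0$. It is not PES if some $f_i(P)\le0$.*

*Proof.* The weights in (6) are at most $md+2m-1$, so Lemma 2(b) applies. The point $x^*$ is an equilibrium with Jacobian $-\Phi G$, where $\Phi=\operatorname{diag}(f_i(P))$ and the symmetric matrix $G$ is given by

$$\xi^TG\xi=\sum_{|\alpha|=m-1}(\partial^\alpha P(\xi))^2.$$

By Euler's identity, $\xi^TG\xi=0$ implies $P(\xi)=0$. Thus $G$ is nonzero and positive semidefinite, and it is positive definite if $P$ is.

If $G$ is singular, $-\Phi G$ is not Hurwitz. Otherwise $-\Phi G$ is similar to $-G^{1/2}\Phi G^{1/2}$, which is Hurwitz exactly when all $f_i(P)>0$. Lemma 1 completes the proof. ∎

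**Theorem 2.** *For $2\le\kappa<\infty$, there is a scheme of length $O(\log\kappa)$ that is selective on $\mathcal K_\kappa$. Under Assumption 1, the Jacobian of its LBS at $x^*$ has a positive eigenvalue whenever $P$ is not positive definite. Consequently, for fixed $n\ge2$ and even $m\ge4$,*

$$N(\mathcal K_\kappa)=\Theta(\log\kappa)\quad\text{as }\kappa\to\infty.$$

*Proof.* We construct a polynomial $f$ of degree $O(\log\kappa)$ that is positive on $\mathcal K_\kappa$ and negative at every form that is not positive definite. With all $f_i=f$, the Jacobian of (6) is $-f(P)G$, so Lemma 5 and Theorem 1 then give all the claims.

An open semialgebraic set is a finite union of sets defined by finitely many strict polynomial inequalities [20, Thm. 2.7.2]. So the cone of positive definite forms can be written as

$$\bigcup_{i=1}^a\bigcap_{j=1}^b\{h_{ij}>0\},$$

with polynomials $h_{ij}$ depending only on $n,m$. Scale them so that $|h_{ij}|\le1$ on the compact set $\mathcal K_\infty$.

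The functions $\phi=\max_i\min_jh_{ij}$ and $\mu(P)=\min_{\|x\|=1}P(x)$ are continuous and semialgebraic on $\mathcal K_\infty$, and $\mu$ vanishes wherever $\phi$ does. The Łojasiewicz inequality [20, Cor. 2.6.7] therefore gives constants $C,\theta>0$ with $\mu^\theta\le C|\phi|$ on $\mathcal K_\infty$. Hence $\phi\ge2^{-K}$ on $\mathcal K_\kappa$ for a positive integer $K=O(\log\kappa)$.

Following [11], [12], fix an integer $r$ with $b^a9^{-r}<2^{-a-1}$ and put

$$p(t)=\prod_{l=0}^K(t+2^{-l}),\qquad S(t)=\frac{p(-t)^{2r}}{p(t)^{2r}+p(-t)^{2r}}\in[0,1].$$

The denominator is positive on $\mathbb R$. For $t\le0$ we have $|p(t)|\le|p(-t)|$, so $S(t)\ge1/2$. For $t\in[2^{-K},1]$, some $2^{-l}$ lies in $[t/2,t]$. Then $|p(-t)|\le p(t)/3$, so $S(t)\le9^{-r}$.

Now let

$$\Psi(P)=\prod_{i=1}^a\sum_{j=1}^bS(h_{ij}(P)).$$

If $P$ is not positive definite, every factor is at least $1/2$, so $\Psi(P)\ge2^{-a}$. If $P\in\mathcal K_\kappa$, one factor is at most $b9^{-r}$ and the others are at most $b$, so $\Psi(P)<2^{-a-1}$. Take $f$ to be $2^{-a-1}-\Psi$ multiplied by the $ab$ positive denominators. Its degree is $O(K)$. ∎

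**Remark 1.** Since $\mathcal K_\kappa$ is compact, multiplying $f$ by a constant gives any prescribed decay rate on the whole class. If the remainder in Assumption 1 is zero, then (6) is linear. The proof of Lemma 1 then shows that the stability is semi-global.

### D. Convex minima

The proof of Theorem 1 uses nonconvex minima. Requiring convergence only at convex ones can shorten the brackets, but their length remains unbounded.

**Theorem 3.** *Fix $n\ge2$ and an even $m\ge4$, and let $\kappa\to\infty$.*

*(a) $N(\mathcal C_\kappa)=\Omega(\sqrt{\log\kappa})$.*

*(b) If $n=2$, then $N(\mathcal C_\kappa)=\Theta(\sqrt{\log\kappa})$.*

*(c) There is an absolute constant $m_0$ such that $N(\mathcal C_\kappa)=\Theta(\log\kappa)$ if $n\ge3$ and $m\ge m_0$ is divisible by 4.*

The lower bounds use Lemma 4 with $R=0$, so they need (S1) only for costs that are themselves convex.

*Proof of (a).* Let $b_0=\min_{t>0}(t^{-2}+t^{m-2})\in[1,2]$, and suppose that

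$$b_0<b<\frac{m}{m-2}\,b_0. \tag{7}$$

Then $x_1^m-bx_1^{m-2}x_2^2+x_2^m$ takes a negative value. We check that $x_1^m+bx_1^{m-2}x_2^2+x_2^m$ is convex.

Put $p(t)=1+X+Y$ with $X=bt^2$ and $Y=t^m$. At $(1,t)$, the Hessian has the diagonal entry $p''>0$ and the determinant $(m-1)\big(mpp''-(m-1)p'^2\big)$. Expansion gives

$$t^2\big(mpp''-(m-1)p'^2\big)=2mX-2(m-2)X^2+m^2(m-1)Y+m(m-2)(m-3)XY.$$

By (7), $2(m-2)X^2\le2mX(1+Y)$. Since $(m-2)(m-3)\ge2$, the right side is nonnegative. Homogeneity and continuity now give convexity.

Consider the family with $k=n+1$ parameters

$$P_z=z_0x_1^{m-2}x_2^2+\sum_{j=1}^nz_jx_j^m,\qquad \frac{n^{m/2-1}}{\kappa}\le|z_j|\le\frac12\quad(0\le j\le n).$$

Here $s$ ranges over the cube $[\log2,\log2+L]^{n+1}$, with $L=\log\kappa-O(1)$. Restrict $s$ to the slab where $b=|z_0||z_1|^{2/m-1}|z_2|^{-2/m}$ satisfies (7). On this slab,

$$s_0=\Big(1-\frac2m\Big)s_1+\frac2ms_2-\log b,\qquad 0<\log b<\log4.$$

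Considering only $s_1,s_2\ge\log8$ shows that the slab has volume at least $(L-\log4)^n\log\frac m{m-2}$ inside the cube.

Rescaling $x_1,x_2$ reduces the terms in these variables to the binary forms above. If all $z_j$ are positive, then $P_z\in\mathcal C_\kappa$. If only $z_0$ is negative, $P_z$ takes a negative value by (7). If $z_j<0$ for some $j\ge1$, then $P_z(e_j)<0$.

For a selective scheme, $\Sigma(s)$ therefore has exactly one element on the slab. Since $k-n=1$, the slab lies in the exceptional set of Lemma 4. Thus $(L-\log4)^n=O(N^2L^{n-1})$, which proves (a). ∎

*Proof of (b).* By (a) and Lemma 5, it suffices to find polynomials $f_1,f_2$ of degree $O(\sqrt{\log\kappa})$ that are positive on $\mathcal C_\kappa$ and are simultaneously positive only at positive definite forms.

*Step 1: normalization.* Write $P=\sum_ka_kx_1^{m-k}x_2^k$ and set $f_1=a_0$. The identity

$$P(x_1-a_1x_2,\;ma_0x_2)=a_0Q_c(x),\qquad Q_c=x_1^m+\sum_{k=2}^mc_kx_1^{m-k}x_2^k,$$

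defines $c=(c_2,\dots,c_m)$ as a polynomial function of $P$. For $a_0>0$, the form $P$ is convex, or positive definite, exactly when $Q_c$ is. Both properties are preserved by the *dilations* $c_k\mapsto t^kc_k$, $t>0$. For $P\in\mathcal K_\kappa$,

$$c_m=P(-a_1,ma_0)/a_0\ge\kappa^{-m}. \tag{8}$$

Let $\Gamma$ be the set of $c\ne0$ with $Q_c$ convex. Every such $Q_c$ is positive definite. Indeed, a convex form of degree $m$ is nonnegative, and if it vanishes on a line, it is constant on each parallel line. In that case $Q_c$ would be the $m$-th power of a linear form, which forces $c=0$.

*Step 2: local tests.* Fix $c^+\in\Gamma$. Among the indices $k$ with $c_k^+\ne0$, choose an index $j$ with the fewest factors of $2$. Put $\ell_k=\operatorname{lcm}(j,k)$, so that $\ell_k/k$ is odd whenever $c_k^+\ne0$. Define

$$U(c)=\sum_{k\ne j}\Big(c_k^{\ell_k/k}-\gamma_kc_j^{\ell_k/j}\Big)^{2m!/\ell_k},\qquad W(c)=\eta\,c_j^{2m!/j},$$

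where $\eta>0$ and the constants $\gamma_k$ are determined by $U(c^+)=0$. These polynomials are nonnegative, scale by the same factor under dilations, and have no common zero except $0$.

On each of the two hyperplanes $c_j=\pm c_j^+$, the function $U$ is coercive and has exactly one zero, $c^\pm$. Uniqueness holds because, for each $k\ne j$, either $\gamma_k=0$ or $\ell_k/k$ is odd. For small $\eta$, every $c\ne0$ with $U\le8W$ is therefore a dilate of a point as close as we wish to $c^+$ or to $c^-$, according to the sign of $c_j^+c_j$.

Set $h=c_j^2$ if $Q_{c^-}$ is positive definite, and $h=c_j^+c_j$ otherwise. In the second case, $c^-$ lies outside the closed set $\Gamma\cup\{0\}$. Positive definiteness is an open condition, so we can fix $\eta$ such that, for all $c\ne0$ with $U(c)\le8W(c)$,

$$c\in\Gamma\ \Longrightarrow\ h(c)>0\ \Longrightarrow\ Q_c\text{ is positive definite}. \tag{9}$$

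The set $\{U<W\}$ is open, invariant under dilations, and contains $c^+$. The intersection of $\Gamma$ with the unit sphere is compact. So finitely many such sets, with data $U_\nu,W_\nu,h_\nu$ for $1\le\nu\le q$, cover $\Gamma$. These data do not depend on $\kappa$.

Scale the $h_\nu$ so that $|h_\nu(c(P))|\le1$ on $\mathcal K_\infty$. On $\{U_\nu<W_\nu\}$ we have $|c_m|=O(|c_j|^{m/j})$, where $j$ is the corresponding index. By (8) and (9), for each $P\in\mathcal C_\kappa$ there is thus a $\nu$ with

$$U_\nu<W_\nu,\qquad h_\nu\ge2^{-K^2}\quad\text{at }c(P). \tag{10}$$

Here $K=O(\sqrt{\log\kappa})$ is an integer independent of $P$, which we take large enough that $2^K>4q$.

*Step 3: combining the tests.* Put

$$\tau(t)=\frac1K\sum_{l=0}^{K-1}\frac{2t\,2^{-lK}}{t^2+4^{-lK}},\qquad \Psi=\sum_{\nu=1}^q\frac{W_\nu^K}{U_\nu^K+W_\nu^K}\,\tau(h_\nu).$$

The function $\tau$ has the sign of $t$, and $|\tau|\le1$. For $2^{-(l+1)K}\le t\le2^{-lK}$, the $l$-th summand is at least $2^{-K}$. Hence $\tau\ge4^{-K}$ on $[2^{-K^2},1]$.

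Let $c\ne0$. A term of $\Psi$ with $U_\nu>8W_\nu$ has modulus at most $8^{-K}$, and the signs of the other terms are controlled by (9). If $Q_c$ is not positive definite, this gives $\Psi\le q8^{-K}$. If $P\in\mathcal C_\kappa$, then (10) gives

$$\Psi\ge\tfrac12\,4^{-K}-q8^{-K}>q8^{-K}.$$

Let $f_2$ be $\|c\|^2(\Psi-q8^{-K})$ multiplied by all the denominators, which are positive for $c\ne0$. This is a polynomial in $P$ of degree $O(K)$, and it vanishes when $c=0$. The pair $f_1,f_2$ has the required properties. ∎

*Proof of (c).* The upper bound follows from Theorem 2. For the lower bound, let $m=4r$ and define on $\mathbb R^3$

$$Q(y)=\|y\|^{2r}-B(y),\qquad B(y)=2\cdot3^{6-r}(y_1y_2y_3)^2(y_1+y_2+y_3)^{2r-6}.$$

Consider the family

$$P_z(x)=Q(z_1x_1^2,\,z_2x_2^2,\,x_3^2)+\sum_{j>3}x_j^m.$$

Since $Q(1,1,1)=-3^r$, the form $P_z$ takes a negative value when $z_1,z_2>0$.

In the other three quadrants, rescale the coordinates so that $y_i=\sigma_ix_i^2$, with signs $\sigma_i$ not all equal. On $\|y\|=1$ we then have $|y_1+y_2+y_3|\le\sqrt2$. Hence $B$, its second derivatives $B_{ij}$, and the polynomials $B_i/y_i$ are bounded there by an absolute constant times $r^2(2/3)^r$.

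With respect to $(x_1,x_2,x_3)$, the Hessian of $B(y(x))$ has entries

$$x_ix_j\big(4\sigma_i\sigma_jB_{ij}+2\delta_{ij}B_i/y_i\big).$$

On $\|y\|=1$, the Hessian of $\|y\|^{2r}=(x_1^4+x_2^4+x_3^4)^r$ dominates $12r\operatorname{diag}(x_i^2)$. So, for $r$ above an absolute constant, $Q(y(x))$ is convex and $\frac12\|y\|^{2r}\le Q(y)\le\|y\|^{2r}$.

It follows that $P_z\in\mathcal C_\kappa$ in these three quadrants whenever $\delta\le|z_1|,|z_2|\le1$, where $\delta^{2r}=2n^{m/2-1}/\kappa$. For a selective scheme, $\Sigma(s)$ thus has exactly three elements on a square of side $L=\frac2m\log\kappa-O(1)$. Lemma 4 gives $L^2=O(N^2)$. ∎

**Remark 2.** The lower bounds concern schemes in the sense of Definition 1. They do not cover controllers with internal states, time-varying Lie bracket systems, or averaged gains that diverge as $\varepsilon\to0$. Their constants are small, so they describe growth in $\kappa$ rather than practical thresholds.

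Condition (S2) concerns critical points of order $m$ only. Even the scalar flow $-J^{(3)}$ is attracted to the quadratic local maximum of $x^4-\eta x^2$, $\eta>0$. That point lies within $\sqrt{\eta/2}$ of the minimizers, whereas Theorem 1 with $R=0$ gives a saddle from which the cost decreases without bound along a ray.

## IV. Example

Let $n=2$, $m=4$, and $J_b=x_1^4+bx_1^2x_2^2+x_2^4$. The origin is a strict minimum for $b>-2$ and a saddle for $b<-2$.

The field of [6] equals $-24x$ for every $b$, and adding the gradient as in [7] does not change its linearization. The field $-\nabla\Delta J_b$ underlying [8] equals $-(24+4b)x$. All three flows are therefore exponentially stable at the saddle when $-6<b<-2$.

For small $\kappa$, selective gains can be written explicitly. On the unit circle, a binary quartic has the form

$$p_0+\rho_1\cos(2\theta+\theta_1)+\rho_2\cos(4\theta+\theta_2),$$

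with mean $p_0$ and variance $v=(\rho_1^2+\rho_2^2)/2$. In (6), take

$$f_1=p_0,\qquad f_2=p_0^2-4v.$$

If both are positive, then $p_0>|\rho_1|+|\rho_2|$, so the form is positive definite. On $\mathcal K_\kappa$ we have

$$v\le(1-p_0)(p_0-\kappa^{-1})\le\frac{(\kappa-1)^2}{4\kappa}\,p_0^2,$$

so both gains are positive when $\kappa\le5/2$. By Lemma 5, this gives a scheme of length $16$ that is selective on $\mathcal K_{5/2}$.

For $J_b$, one finds $f_1=(b+6)/8$ and $f_2=(28+20b-b^2)/64$. The origin is PES exactly when $|b-10|<8\sqrt2$, which excludes every saddle in the family.

## V. Conclusions & Future Work

For smooth memoryless schemes with a time-invariant LBS, brackets of length $m$ distinguish scalar minima of order $m$ from maxima of that order, whatever the value of $\kappa$. For fixed $n\ge2$ and even $m\ge4$, distinguishing minima from saddles at a local exponential rate takes length $\Theta(\log\kappa)$. For convex leading forms in the plane, it takes length $\Theta(\sqrt{\log\kappa})$.

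Two questions remain open. The first is the exact growth of $N(\mathcal C_\kappa)$ for $n\ge3$ in the cases not covered by Theorem 3(c), notably for quartics. The second concerns controllers with internal states. Their equilibria need not depend polynomially on the leading form, so Lemma 4 does not apply. It would be useful to know how many states, if any, allow selectivity with brackets of bounded length.

## References

[1] H.-B. Dürr, M. S. Stanković, C. Ebenbauer, and K. H. Johansson, "Lie bracket approximation of extremum seeking systems," *Automatica*, vol. 49, pp. 1538–1552, 2013.

[2] V. Grushkovskaya, A. Zuyev, and C. Ebenbauer, "On a class of generating vector fields for the extremum seeking problem: Lie bracket approximation and stability properties," *Automatica*, vol. 94, pp. 151–160, 2018.

[3] C. Labar, E. Garone, M. Kinnaert, and C. Ebenbauer, "Newton-based extremum seeking: A second-order Lie bracket approximation approach," *Automatica*, vol. 105, pp. 356–367, 2019.

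[4] S. Pokhrel and S. A. Eisa, "Higher-order Lie bracket approximation and averaging of control-affine systems with application to extremum seeking," arXiv:2310.07092.

[5] V. Grushkovskaya and S. A. Eisa, "Extremum seeking with high-order Lie bracket approximations: Achieving exponential decay rate," arXiv:2504.01136.

[6] V. Grushkovskaya and S. A. Eisa, "Extremum seeking with exponential convergence via high-order Lie bracket approximations," arXiv:2605.23029.

[7] V. Grushkovskaya and S. A. Eisa, "Combining exponential and polynomial convergence rates for accelerated extremum seeking: A high-order Lie bracket approach," arXiv:2610.27239.

[8] H. Abdelfattah, V. Grushkovskaya, and S. A. Eisa, "A non-commutative map approach to zeroth-order optimization with exponential convergence for higher-order nonquadratic objectives," arXiv:2612.44027.

[9] J. Nie, "Discriminants and nonnegative polynomials," *J. Symbolic Comput.*, vol. 47, pp. 167–191, 2012.

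[10] C. Andradas, L. Bröcker, and J. M. Ruiz, *Constructible Sets in Real Geometry*. Springer, 1996.

[11] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, pp. 11–14, 1964.

[12] R. Beigel, N. Reingold, and D. Spielman, "PP is closed under intersection," *J. Comput. System Sci.*, vol. 50, pp. 191–202, 1995.

[13] A. A. Sherstov, "The intersection of two halfspaces has high threshold degree," *SIAM J. Comput.*, vol. 42, pp. 2329–2374, 2013.

[14] M. Passare and H. Rullgård, "Amoebas, Monge–Ampère measures, and triangulations of the Newton polytope," *Duke Math. J.*, vol. 121, pp. 481–507, 2004.

[15] L. Moreau and D. Aeyels, "Practical stability and stabilization," *IEEE Trans. Autom. Control*, vol. 45, pp. 1554–1558, 2000.

[16] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[17] H. J. Sussmann and W. Liu, "Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories," in *Proc. 30th IEEE CDC*, pp. 437–442, 1991.

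[18] P. K. Friz and N. B. Victoir, *Multidimensional Stochastic Processes as Rough Paths*. Cambridge University Press, 2010.

[19] M. Forsberg, M. Passare, and A. Tsikh, "Laurent determinants and arrangements of hyperplane amoebas," *Adv. Math.*, vol. 151, pp. 45–70, 2000.

[20] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
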